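# On Recoding Ordered Treatments When There Are Intensive Margin Compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rose and Shem-Tov show that recoding an ordered treatment as "any treatment" identifies an average effect and dose-specific complier means, provided the instrument moves nobody between positive doses. We remove this restriction. With a binary instrument, finitely many doses and the LATE assumptions, we find the identified set for the doses and outcomes of units moved out of no treatment, under any cap on the share who move between positive doses. The sharp bounds on their average effect have an explicit formula for every integrable outcome. A cap of zero returns the earlier result, and a cap of one adds no assumption. We also characterize point identification of the treated distribution without a cap, and show that a two-factor selection model generates the whole uncapped set. The formula extends to other thresholds and finite ordered instruments and, separately, to continuous doses.

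---

Many treatments studied with instrumental variables come in doses, such as months in custody or months of insurance. Applied work often replaces the dose with an indicator that it is positive (e.g., Aizer and Doyle, 2015; Finkelstein et al., 2012). The natural target is then the average effect for *entrants*, the units whom the instrument moves from no treatment to some. The recoded Wald ratio generally misses this target, because it also picks up the responses of units who move from one positive dose to another (Angrist and Imbens, 1995; Marshall, 2016; Andresen and Huber, 2021).

Rose and Shem-Tov (2026), henceforth RS, study the assumption that there are "extensive margin compliers only" (EMCO). Their main identification result is that EMCO, together with the local average treatment effect (LATE) assumptions, identifies the entrants' average effect and the share and treated mean of entrants at each dose. The data can refute EMCO but usually cannot confirm it. The result gives no way to recover these quantities when EMCO is rejected, or when it fails without detection.

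This paper determines what can be learned about the same quantities without EMCO. We take a binary instrument and finitely many doses, keep the LATE assumptions, and allow a share of at most $\eta$ to move between positive doses. For every $\eta\in[0,1]$ we find the identified set for the joint distribution of the entrants' untreated outcome, dose and treated outcome. We then solve for the sharp bounds on their average effect. Under LATE alone, each bound is one integral of a minimum over doses. A binding cap adds a convex minimization in one variable. We also give sharp bounds for each dose group, and a necessary and sufficient condition on the data for the entrants' treated distribution to be point identified under LATE alone. The result of RS is the case $\eta=0$.

RS also show that LATE and EMCO are equivalent to a hurdle model with two latent factors. We extend this equivalence to a model in which the instrument can affect both stages. That model still has two factors, yet it generates every distribution for entrants that LATE allows. The identifying power of EMCO therefore comes from excluding the instrument from the second stage.

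In related work, Kwon and Roth (2026) and Miranda (2026) derive sharp testable implications for a binary instrument and a multi-valued treatment. We use their observation that units whose treatment does not change must fit inside the overlap of two observed distributions. Our condition for the model to fit the data is a special case of theirs. Bai et al. (2024) and Semenova, Khandamiryan and Korobka (2026) characterize bounds for general response groups through optimization over latent distributions. The latter also use a shadow price to impose a cap on a group's share, as we do. Those frameworks define bounds of our kind implicitly. Our contribution is to solve the problem for ordered treatments, without discretizing the outcome. Goff (2024) characterizes the selection models that yield point identification for all data, whereas we ask which data yield it under LATE.

Our bounds generalize the trimming bounds of Horowitz and Manski (1995) and Lee (2009). Trimming has been applied to invalid instruments (Flores and Flores-Lagunes, 2013) and to multi-valued choices (Lee and Salanié, 2020; Kroft, Mourifié and Vayalinkal, 2024). Here one trims once per dose, in order, which is a form of the greedy method of Edmonds (1970). Nibbering and Oosterveen (2023), Vohra and Goldin (2024), Angrist, Santos and Tecchio (2025), and Tan, Blanchet and Syrgkanis (2026) study multi-valued treatments with other targets or additional assumptions.

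We close with a numerical example that passes the tests of EMCO. LATE alone signs the entrants' average effect there, although ordinary trimming does not. The pattern of complier means across doses, however, can be reversed if two percent of units move on the intensive margin.

## 1 Setting and notation

Let $Z\in\{0,1\}$ take both values with positive probability, and let $D\in\{0,\dots,\bar D\}$. Potential treatments are $D(z)$, and potential outcomes $Y(d)$ lie in a Borel set $\mathcal Y\subseteq\mathbb R$. We observe $Z$, $D=D(Z)$ and $Y=Y(D)$, with $\mathbb E|Y|<\infty$. We maintain the assumptions of Angrist and Imbens (1995), with relevance stated for the recoded treatment.

**Assumption 1 (LATE framework).**

(i) $c\equiv\Pr(D>0\mid Z=1)-\Pr(D>0\mid Z=0)>0$.

(ii) $Z$ is independent of $(Y(\cdot),D(0),D(1))$.

(iii) $D(1)\ge D(0)$ almost surely.

**Assumption 2 (Cap on intensive margin compliers).** $\Pr(0<D(0)<D(1))\le\eta$ for a given $\eta\in[0,1]$.

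Assumption 2 is EMCO when $\eta=0$ and is vacuous when $\eta=1$. Entrants are the units with $D(0)=0<D(1)$, and their share is $c$. We call units with $D(0)>0$ *incumbents*. The effects of interest are

$$\beta_{ext}=\mathbb E[Y(D(1))-Y(0)\mid D(0)=0<D(1)],\qquad \tau_d=\mathbb E[Y(d)-Y(0)\mid D(0)=0,\ D(1)=d].$$

Call $S(z)=(D(z),Y(D(z)))$ a unit's *state*, and let $\mathcal S=\{1,\dots,\bar D\}\times\mathcal Y$ be the set of treated states. For a measure $m$, write $|m|$ for its total mass and $m^d$ for its restriction to dose $d$. Inequalities between measures hold set by set. The *sub-distribution* of $X$ on an event $C$ is the measure $A\mapsto\Pr(X\in A,\,C)$.

The data identify the following measures on $\mathcal S$ and $\mathcal Y$:

$$P_z(A)=\Pr((D,Y)\in A\mid Z=z),\qquad \mu(B)=\Pr(Y\in B,D=0\mid Z=0)-\Pr(Y\in B,D=0\mid Z=1).$$

Since $P_z$ omits dose zero, $P_0(D<d)$ means $\Pr(0<D<d\mid Z=0)$. As in Imbens and Rubin (1997), $\mu$ is the sub-distribution of $Y(0)$ among entrants. The unknown is $e$, the sub-distribution of $S(1)$ among entrants. With $W=P_1-P_0$,

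$$\beta_{ext}=\frac{\int y\,de-\int y\,d\mu}{c},\qquad \beta_{recoded}=\frac{\int y\,dW-\int y\,d\mu}{c},$$

where $\beta_{recoded}$ is the Wald ratio for $1(D>0)$. Proposition 2 of RS, in its distributional form, says that $e=W$ under EMCO.

Without EMCO, $W$ can be negative. Split the data into new mass $N=W^+$, lost mass $L=W^-$ and overlap $O=P_0\wedge P_1$, so that $P_1=N+O$ and $P_0=L+O$. Define

$$s_d=W(D>d)-L(D=d).\tag{1}$$

The first term is the share of units who move from a dose at most $d$ to a dose above $d$. At least $L(D=d)$ of them start at $d$, since only departures can explain lost mass there. Thus $s_d$ measures the room left for entrants to pass dose $d$.

## 2 Relaxing EMCO: Complier means and sharp bounds

Let $\mathcal E_\eta$ be the set of measures $e$ on $\mathcal S$ that satisfy

$$0\le e\le P_1,\qquad |e|=c,\tag{2a}$$

$$e(D>d)+(e-N)^+(D=d)\le s_d\quad\text{for every }d>0,\tag{2b}$$

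$$|(e-N)^+|\le\eta-|L|.\tag{2c}$$

**Proposition 1.** *Fix a distribution of the data with $c>0$, and let $\Gamma$ be a nonnegative measure on $\mathcal Y\times\mathcal S$. The following are equivalent.*

*(i) $\Gamma$ is the sub-distribution of $(Y(0),S(1))$ among entrants in some population that satisfies Assumptions 1 and 2 and reproduces the data.*

*(ii) The first marginal of $\Gamma$ is $\mu$, and the second belongs to $\mathcal E_\eta$.*

*Such a $\Gamma$ exists if and only if $\mu\ge0$, $\eta\ge|L|$, and $s_d\ge0$ for all $d>0$.*

All proofs are in Appendix A. Condition (2b) counts the two ways in which entrants use up the room $s_d$. An entrant may land above $d$. Or she may land at $d$ in excess of the new mass, in which case an incumbent with the same outcome must have left. Condition (2c) limits the total number of such departures. At $\eta=0$ it forces $L=0$ and $e=W$, which is the result of RS.

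We next solve for the extreme values of any mean under $e$. For a $P_1$-integrable function $g$ of the dose and the outcome, and for $\lambda\ge0$, define

$$R_\lambda(t)=\min_{1\le d\le\bar D}\big\{s_d+N(D\le d,\ g>t)+O(D<d,\ g>t+\lambda)\big\},\tag{3}$$

$$M_\eta(g)=\inf_{\lambda\ge0}\Big\{\lambda(\eta-|L|)+\int_{-\infty}^{\infty}\big[R_\lambda(t)-c\,1(t<0)\big]\,dt\Big\}.\tag{4}$$

**Proposition 2.** *If Assumptions 1 and 2 hold, then $\max_{e\in\mathcal E_\eta}\int g\,de=M_\eta(g)$. In particular, the identified set for $\beta_{ext}$ is*

$$\left[\frac{-M_\eta(-y)-\int y\,d\mu}{c},\ \ \frac{M_\eta(y)-\int y\,d\mu}{c}\right].$$

*If $\eta\ge|P_0|$, which includes the case of no cap, one may set $\lambda=0$ in (4). In that case $R_0(t)$ is the largest possible value of $e(g>t)$, and a single population attains it for all $t$.*

Without a cap, the extreme population is found by trimming in sequence. At least $c-s_d$ entrants must come from new mass at doses up to $d$ or overlap at doses below $d$. Going upward through the doses, one meets each quota with the highest values of $g$ still available. A cap lowers the value of each unit of overlap by the price $\lambda$.

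The formula is simplest when the data pass the tests of EMCO in RS, so that $L=0$. Subtracting $W(g>t)$ from (3) gives $M_\eta(g)=\int g\,dW+B_\eta(g)$, where

$$B_\eta(g)=\inf_{\lambda\ge0}\Big\{\lambda\eta+\int\min_{1\le d\le\bar D}\big[W(D>d,\ g\le t)+P_0(D<d,\ g>t+\lambda)\big]\,dt\Big\}.\tag{5}$$

The exact range of $\beta_{ext}-\beta_{recoded}$ is then $[-B_\eta(-y)/c,\ B_\eta(y)/c]$. It depends only on joint distribution functions of $(D,Y)$. For a binary outcome,

$$B_\eta(y)=\min\Big\{\eta,\ \min_d\big[W(D>d,Y=0)+P_0(D<d,Y=1)\big]\Big\},\tag{6}$$

and $B_\eta(-y)$ follows by exchanging the two outcome values. Undetected bias thus requires incumbents at doses *below* those that gain mass. Many incumbents at high doses can be harmless.

The dose groups can also be treated one at a time. Let $\mathcal P_d$ be the polygon of pairs $(a,b)$ such that

$$0\le a\le|N^d|,\qquad 0\le b\le\min\{|O^d|,s_d\},\qquad a+b\le s_k\ \text{ for }1\le k<d,$$

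$$|N^d|-a\le P_0(D<d),\qquad b+\big(|N^d|-a-L(D<d)\big)^+\le\eta-|L|.$$

Write $T^+(m,a)$ and $T^-(m,a)$ for the integral of $y$ over the part of $m$ with mass $a$ and the highest or lowest outcomes, respectively.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and fix $d>0$. The possible values of $e^d$ are exactly the sums $n+o$ with $0\le n\le N^d$, $0\le o\le O^d$ and $(|n|,|o|)\in\mathcal P_d$. Among populations with a positive share of entrants at dose $d$, the sharp upper bound on $\tau_d$ is*

$$\sup_{(a,b)\in\mathcal P_d,\ a+b>0}\frac{T^+(N^d,a)+T^+(O^d,b)-T^-(\mu,a+b)}{a+b}.$$

*The sharp lower bound exchanges $T^+$ with $T^-$ and takes an infimum. Omitting the term in $\mu$ gives the sharp bounds on the group's treated mean.*

Under EMCO the polygon is the single point $(|W^d|,0)$. The bounds then reduce to ordinary trimming of $\mu$, as in Cross and Manski (2002). This is the refinement of their bounds that RS anticipate in a footnote.

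Finally, we ask when point identification survives without EMCO. Let $j$ be the lowest positive dose with $P_0(D=j)>0$, and set $j=\bar D$ if there is none. Assumption 1 implies $s_{\bar D}=0$. If $s_j>0$, let $\ell$ be the first dose above $j$ with $s_\ell=0$, and put

$$Q=O^j+\sum_{j<d<\ell}P_1^d+N^\ell.$$

**Proposition 4.** *Let Assumptions 1 and 2 hold with $\eta>|L|$, for example with $\eta=1$. If $s_j=0$, then $e=\sum_{d\le j}N^d$. If $s_j>0$, then $e$ is point identified if and only if $Q$ is concentrated at a single state.*

The exceptional case cannot occur when outcomes are continuously distributed. Nor can it occur when $L=0$, because $Q$ then has mass both at and above dose $j$. In these settings the single equality $s_j=0$ is necessary and sufficient.

When $L=0$, this equality is the condition that RS obtain in their Proposition 4 for compatibility with a single-index model. It can also hold when EMCO is refuted. Suppose half the population enters at dose 1 with $Y(1)=1$, and the other half has $Y(1)=0$ and moves from dose 1 to dose 2. Then $s_1=0$, so LATE alone identifies $\beta_{ext}$.

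### 2.1 Other thresholds, multi-valued instruments and continuous doses

Suppose that $Z\in\{0,\dots,K\}$ has full support and is independent of all potential outcomes and treatments, and that $D(0)\le\dots\le D(K)$. Recode the treatment as $1(D\ge r)$ for some $r\in\{1,\dots,\bar D\}$. The units who cross the threshold at step $k$ form the group $C_k=\{D(k-1)<r\le D(k)\}$. Its share $c_k$ is identified, and we take it to be positive.

Let $e_k^-$ and $e_k^+$ be the sub-distributions of $S(k-1)$ and $S(k)$ on $C_k$. Allow caps $\eta_k^-$ and $\eta_k^+$ on the shares who move at step $k$ within $\{D<r\}$ and within $\{D\ge r\}$.

**Proposition 5.** *Under these assumptions, the identified set for $(e_k^-,e_k^+)_{k=1}^K$ is the Cartesian product of the following $2K$ sets.*

*(i) For $e_k^+$, the set $\mathcal E_{\eta_k^+}$ with $(P_0,P_1)$ replaced by the laws of $(D,Y)$ given $Z=k-1$ and $Z=k$, restricted to $D\ge r$, with dose $d$ relabeled $d-r+1$.*

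*(ii) For $e_k^-$, the set $\mathcal E_{\eta_k^-}$ with $(P_0,P_1)$ replaced by the laws given $Z=k$ and $Z=k-1$, in that order, restricted to $D<r$, with dose $d$ relabeled $r-d$.*

*In both cases $c$ is replaced by $c_k$, and (4) gives the maximum of any integrable mean.*

The average effect on $C_k$ is $(\int y\,de_k^+-\int y\,de_k^-)/c_k$. Sharp bounds on an average of these effects with known nonnegative weights therefore follow by adding the separate bounds. With $K=1$, this bounds the parameter of Andresen and Huber (2021) without their restrictions on movement away from the threshold.

Now return to a binary instrument and the threshold at zero, but let doses take values in $[0,\infty)$. Define $\mathcal E_\eta$ by (2) as before. In (3), take the infimum over $d\in[0,\infty]$, with $s_0=c$ and $s_\infty=0$.

**Proposition 6.** *If Assumptions 1 and 2 hold with real-valued doses, the identified set for $e$ is a convex subset of $\mathcal E_\eta$ that is dense in total variation. The supremum of $\int g\,de$ over this set is $M_\eta(g)$.*

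The bounds in Proposition 2 thus remain the infimum and supremum of the identified set for $\beta_{ext}$. We do not claim that they are attained in this case.

## 3 Implications for choice behavior

Return to the setting of Section 1. Consider a hurdle model in which the instrument may raise both participation and the chosen dose.

**Assumption 3 (Two-factor choice model).** Treatments satisfy

$$D(z)=1\big(U^{Ext}>\pi(z)\big)\,q_z(U^{Int}).$$

Each factor is uniform on $[0,1]$, and the two may be dependent. The thresholds satisfy $0\le\pi(1)<\pi(0)\le1$. The functions $q_0\le q_1$ are nondecreasing with values in $\{1,\dots,\bar D\}$. The instrument is independent of $(Y(\cdot),U^{Ext},U^{Int})$.

Say that there is *no overtaking* if the pairs $(D(0),D(1))$ that have positive probability among incumbents are totally ordered componentwise. As in Vytlacil (2002), equivalence below means that latent factors can be constructed to reproduce all potential treatments.

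**Proposition 7.** *(i) Assumption 3 is equivalent to Assumption 1 together with no overtaking. One can take $q_0=q_1$ if and only if EMCO holds.*

*(ii) Every $\Gamma$ that is consistent with the data under Assumption 1 alone is generated by a population that satisfies Assumption 3 and reproduces the data.*

Part (i) contains Proposition 3 of RS. Part (ii) shows that the two-factor structure adds no testable implication to LATE and does not narrow the identified set for $\Gamma$. What identifies complier means under EMCO is the further restriction $q_0=q_1$.

## 4 Numerical illustration: Average effects and dose patterns

Table 1 describes a hypothetical experiment with a binary outcome and three positive doses.

**Table 1: Joint distribution of dose and outcome (percent of each arm)**

| | $D=0$ | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|---|
| $Z=0,\ Y=1$ | 24 | 2 | 6 | 12 |
| $Z=0,\ Y=0$ | 36 | 2 | 6 | 12 |
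| $Z=1,\ Y=1$ | 12 | 10 | 17 | 14 |
| $Z=1,\ Y=0$ | 18 | 4 | 11 | 14 |

The data are consistent with EMCO, with $c=0.30$ and $\beta_{recoded}=0.30$. A researcher who doubts EMCO might trim the treated outcomes, which uses only (2a). This gives $\beta_{ext}\in[-11/30,\,18/30]$ and leaves the sign open.

The inner minimum in (6) is $\min\{0.07,0.04,0.08\}$ for the upper bound and $\min\{0.13,0.04,0.08\}$ for the lower bound. The identified set under LATE alone is therefore $[5/30,\,13/30]$. The effect is positive for every $\eta$, even though incumbents outnumber entrants.

The dose pattern is less robust. Table 2 applies Proposition 3.

**Table 2: Entrant shares and treated means**

| Dose | Share (%), EMCO | Share (%), LATE alone | Mean, EMCO | Mean, LATE alone |
|---|---|---|---|---|
| 1 | 10 | $[10,14]$ | $4/5$ | $[2/3,\,5/6]$ |
| 2 | 16 | $[12,20]$ | $11/16$ | $[7/16,\,15/16]$ |
| 3 | 4 | $[0,4]$ | $1/2$ | $[0,1]$ |

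Under EMCO, treated means fall with the dose. Suppose instead that two percent of units move from dose 1 to dose 3, with outcome zero at both. The data and $\beta_{ext}$ are unchanged, but the entrants' treated means become $2/3$, $11/16$ and $1$, which rise with the dose.

## 5 Conclusion

The quantities that EMCO identifies can be bounded sharply and explicitly without it. The bounds apply whether or not the data reject EMCO, and varying $\eta$ shows how much intensive margin compliance a conclusion can tolerate. Our results concern identification in the population. We have not treated inference, continuous instruments, or comparisons between non-adjacent values of a multi-valued instrument.

## References

Aizer, A., and J. J. Doyle (2015). Juvenile incarceration, human capital, and future crime: Evidence from randomly assigned judges. *Quarterly Journal of Economics* 130, 759–803.

Andresen, M. E., and M. Huber (2021). Instrument-based estimation with binarised treatments: Issues and tests for the exclusion restriction. *Econometrics Journal* 24, 536–558.

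Angrist, J. D., and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90, 431–442.

Angrist, J. D., A. Santos, and O. Tecchio (2025). One instrument, many treatments: Instrumental variables identification of multiple causal effects. NBER Working Paper 34607.

Bai, Y., S. Huang, S. Moon, A. Santos, A. M. Shaikh, and E. J. Vytlacil (2024). Inference for treatment effects conditional on generalized principal strata using instrumental variables. Working paper.

Cross, P. J., and C. F. Manski (2002). Regressions, short and long. *Econometrica* 70, 357–368.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

Finkelstein, A., et al. (2012). The Oregon Health Insurance Experiment: Evidence from the first year. *Quarterly Journal of Economics* 127, 1057–1106.

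Flores, C. A., and A. Flores-Lagunes (2013). Partial identification of local average treatment effects with an invalid instrument. *Journal of Business & Economic Statistics* 31, 534–545.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Horowitz, J. L., and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Imbens, G. W., and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64, 555–574.

Kroft, K., I. Mourifié, and A. Vayalinkal (2024). Horowitz-Manski-Lee bounds with multilayered sample selection. arXiv:2409.04589.

Kwon, S., and J. Roth (2026). Testing mechanisms. arXiv:2404.11739.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

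Lee, S., and B. Salanié (2020). Treatment effects with targeting instruments. arXiv:2007.10432.

Marshall, J. (2016). Coarsening bias: How coarse treatment measurement upwardly biases instrumental variable estimates. *Political Analysis* 24, 157–171.

Miranda, R. E. (2026). On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464.

Nibbering, D., and M. Oosterveen (2023). Instrument-based estimation of full treatment effects with movers. arXiv:2306.07018.

Rose, E. K., and Y. Shem-Tov (2026). On recoding ordered treatments as binary indicators. *Review of Economics and Statistics* 108, 1718–1728. Proposition numbers refer to the March 2024 version of arXiv:2111.12258.

Semenova, V., G. Khandamiryan, and Y. Korobka (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

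Tan, J., J. Blanchet, and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Vohra, V., and J. Goldin (2024). Identifying the cumulative causal effect of a non-binary treatment from a binary instrument. NBER Working Paper 32425.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70, 331–341.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Call a coupling of two measures on states *admissible* if, for almost every pair, either the two states are equal or the second has a strictly higher dose. Its *moving mass* is the mass of the pairs of the second kind.

**Lemma 1.** *Let $P_0,P_1$ be finite measures on $\mathcal S$, and let $e$ satisfy (2a) with $c=|P_1|-|P_0|$. There is an admissible coupling of $P_0$ with $P_1-e$ whose moving mass is at most $\eta$ if and only if (2b) and (2c) hold.*

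*Proof.* Put $u=(e-W)^+$ and $v=(e-W)^-$, so that $|u|=|v|$. Since $N$ and $L$ are mutually singular and $e\ge0$, we have $u=(e-N)^++L$. Hence (2c) says that $|u|\le\eta$, and (2b) says that

$$\sigma_e(d)\equiv s_d-e(D>d)-(e-N)^+(D=d)=v(D>d)-u(D\ge d)\tag{A.1}$$

is nonnegative.

Given an admissible coupling, let $u'$ and $v'$ be the marginals of its moving part. The remaining part has equal marginals, so

$$u'-v'=P_0-(P_1-e)=u-v.$$

Minimality of the Jordan decomposition gives $u\le u'$, which proves (2c). Moreover, $v(D>d)-u(D>d)=v'(D>d)-u'(D>d)$ is the mass that moves from at most $d$ to above $d$. This is at least $u'(D=d)\ge u(D=d)$, which proves (2b).

Conversely, suppose (2b) and (2c) hold. Place the nonnegative measure

$$P_0-u=P_1-e-v=P_0\wedge(P_1-e)$$

on the diagonal. Couple the dose marginals of $u$ and $v$ by quantiles. By (A.1), $u(D\ge d)\le v(D\ge d+1)$ for every $d$, so the second dose exceeds the first almost everywhere. Given the doses, draw the two outcomes from their conditional laws under $u$ and $v$. The resulting coupling is admissible and has moving mass $|u|\le\eta$. ∎

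Suppose (i) holds. The first marginal is $\mu$ by independence and monotonicity. The units with $D(1)>0$ are the entrants and the incumbents, which gives (2a). Among incumbents, $(S(0),S(1))$ is an admissible coupling of $P_0$ with $P_1-e$ with moving mass at most $\eta$. Lemma 1 gives (ii).

Suppose (ii) holds. Form a population from three groups:

1. Never-takers, with $Y(0)$ distributed according to $\Pr(Y\in\cdot\,,D=0\mid Z=1)$.
2. Entrants, distributed according to $\Gamma$.
3. Incumbents, distributed according to the coupling in Lemma 1.

The masses sum to one. No unit receives two different outcomes at the same dose, so its states define potential outcomes at the doses it takes. Set its other potential outcomes to a fixed element of $\mathcal Y$, and draw $Z$ independently with its observed law. This population reproduces the data and satisfies (i).

For the last claim, the necessity of the three conditions follows from (ii), (2b) and (2c). For sufficiency, note that $c=|N|-|L|$ and that (1) implies

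$$c-s_d=N(D\le d)-L(D<d).\tag{A.2}$$

Let $e$ be a part of $N$ with mass $c$ and the lowest doses. Then $e\le N$ and $e(D>d)=(c-N(D\le d))^+\le s_d$, so $e\in\mathcal E_\eta$. Take $\Gamma=\mu\otimes e/c$. ∎

### A.2 Proof of Proposition 2

We first make the constraints linear. Let $\Omega$ consist of two copies of $\mathcal S$, and let $m$ equal $N$ on the first copy and $O$ on the second. Let $H_d$ be the union of $\{D\le d\}$ in the first copy and $\{D<d\}$ in the second. These sets increase with $d$, and (A.2) gives

$$m(H_d)=c-s_d+P_0(D<d).\tag{A.3}$$

Write measures on $\Omega$ as $x=(n,o)$, and define

$$\mathcal K=\{x:\ 0\le x\le m,\ |x|=c,\ x(H_d^c)\le s_d\text{ for all }d>0\},$$

where $H_d^c$ is the complement of $H_d$. Then

$$\mathcal E_\eta=\{n+o:\ (n,o)\in\mathcal K,\ |o|\le\eta-|L|\}.\tag{A.4}$$

For one inclusion, take $n=e\wedge N$ and $o=(e-N)^+$. For the other, use $(n+o-N)^+\le o$. In particular, $\mathcal E_\eta$ is convex.

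**Lemma 2 (Sequential trimming).** *Let $m$ be a finite measure, $h$ a measurable real function, and $H_1\subseteq\dots\subseteq H_J$ measurable sets. Suppose that $s_k\ge0$, $s_J=0$ and $m(H_k)\ge c-s_k$ for all $k$. Every $x$ with $0\le x\le m$, $|x|=c$ and $x(H_k^c)\le s_k$ for all $k$ satisfies*

$$x(h>t)\le\min\Big\{c,\ \min_k\big[s_k+m(H_k,\,h>t)\big]\Big\}.$$

*One such $x$ attains equality for all $t$.*

*Proof.* The inequality follows by splitting $\{h>t\}$ along $H_k$.

For attainment, note that any finite measure $\nu$ has a *top part* $\nu'\le\nu$ of any given mass $a\le|\nu|$, with $\nu'(h>t)=\min\{a,\nu(h>t)\}$ for all $t$. It keeps everything above a quantile of $h$ and a fraction of the ties.

Set $b_0=0$ and $b_k=\max\{b_{k-1},c-s_k\}$. Then $b_k\le m(H_k)$ and $b_J=c$. Starting from $x_0=0$, obtain $x_k$ by adding to $x_{k-1}$ the top part of $m|_{H_k}-x_{k-1}$ with mass $b_k-b_{k-1}$. Thus $x_k\le m|_{H_k}$ and $|x_k|=b_k$. The measure $x_J$ is feasible, because $x_J(H_k)\ge b_k\ge c-s_k$. By construction,

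$$x_k(h>t)=\min\big\{x_{k-1}(h>t)+b_k-b_{k-1},\ m(H_k,\,h>t)\big\}.$$

Iterating gives

$$x_J(h>t)=\min\Big\{c,\ \min_k\big[c-b_k+m(H_k,\,h>t)\big]\Big\}.$$

Each $b_k$ is either zero or $c-s_i$ for some $i\le k$. Since the sets are nested, every term is at least the claimed bound. Equality follows. ∎

Apply Lemma 2 with $h=g$ on the first copy and $h=g-\lambda$ on the second. Its hypotheses hold by Proposition 1 and (A.3); here $s_{\bar D}=-L(D=\bar D)$ must be zero. The term $c$ in the minimum is redundant, because $s_1+m(H_1)=c$. Since $\int h\,dx=\int[x(h>t)-c\,1(t<0)]\,dt$, we obtain

$$\max_{(n,o)\in\mathcal K}\Big\{\int g\,d(n+o)-\lambda|o|\Big\}=\int\big[R_\lambda(t)-c\,1(t<0)\big]\,dt.\tag{A.5}$$

We now use the minimax theorem of Sion (1958). For a function that is affine and continuous in each argument, it permits exchanging a maximum over a compact convex set with an infimum over a convex set. Viewed as a set of densities with respect to $m$, the set $\mathcal K$ is convex and weak-star compact in $L^\infty(m)$. The function

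$$\int g\,d(n+o)+\lambda(\eta-|L|-|o|)$$

is affine and continuous in $x$ and in $\lambda$, because $g$ is integrable. Its infimum over $\lambda\ge0$ is $\int g\,d(n+o)$ when $|o|\le\eta-|L|$, and is $-\infty$ otherwise. Exchanging the two operations and using (A.4) and (A.5) yields (4).

Convexity of $\mathcal E_\eta$ and Proposition 1 give the interval for $\beta_{ext}$. If $\eta\ge|P_0|=|L|+|O|$, the constraint on $|o|$ is automatic, and the remaining claims are Lemma 2 with $\lambda=0$. ∎

### A.3 Proof of Proposition 3

*Necessity.* Take $(n,o)$ as in (A.4), and put $a=|n^d|$, $b=|o^d|$ and $\delta=|N^d|-a$. The constraints of $\mathcal K$ at $k<d$ give $a+b\le s_k$. The constraint at $d$ gives $b\le s_d$. By (A.2), it also gives

$$N(D\le d)-\delta+o(D<d)\ \ge\ x(H_d)\ \ge\ N(D\le d)-L(D<d).$$

Thus $o(D<d)\ge(\delta-L(D<d))^+$. Combining this with $o\le O$ and with $|o|\le\eta-|L|$ yields the last two inequalities that define $\mathcal P_d$.

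*Sufficiency.* Fix $n^d\le N^d$ and $o^d\le O^d$ with masses $(a,b)\in\mathcal P_d$. Since $\delta\le P_0(D<d)$, we can choose $O'\le O$ on doses below $d$ with $|O'|=(\delta-L(D<d))^+$. Let $m'=(N-N^d,\,O')$. Then

$$|m'|=c+|L|-|N^d|+|O'|\ge c-a.$$

Also $a+b\le c$. For $d>1$ this follows from $a+b\le s_1$, and for $d=1$ from $a+b\le|N^1|+s_1=c$.

Take mass $c-a-b$ from $m'$, exhausting $H_1$ first, then $H_2$, and so on. Add it to $(n^d,o^d)$ to obtain $x$. For each $k$, one of two cases holds.

- All the added mass lies in $H_k$. Then $x(H_k^c)$ equals $a+b$, $b$ or $0$ according as $k<d$, $k=d$ or $k>d$. In each case it is at most $s_k$.
- All of $m'$ on $H_k$ has been used. Then $x(H_k)\ge N(D\le k)$ if $k<d$, and $x(H_k)\ge N(D\le k)-\delta+|O'|\ge N(D\le k)-L(D<d)$ if $k\ge d$. By (A.2), $x(H_k)\ge c-s_k$.

Hence $x\in\mathcal K$. Its mass on the second copy is at most $b+|O'|\le\eta-|L|$, as (A.4) requires.

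Finally, Proposition 1 allows $e^d$ to be paired with any part of $\mu$ of mass $a+b$, and $e-e^d$ with the rest. For given $(a,b)$, the parts of $N^d$, $O^d$ and $\mu$ can therefore be chosen separately. Optimizing each gives the stated bounds. ∎

### A.4 Proof of Proposition 4

Section A.1 constructs an element $e_0\le N$ of $\mathcal E_\eta$. Since $\eta>|L|$, mixing $e_0$ with a small enough weight on any element of $\mathcal E_1$ gives an element of $\mathcal E_\eta$. Thus $\mathcal E_\eta$ is a singleton if and only if $\mathcal E_1$ is, and we may ignore the cap.

By (A.3), $m(H_j)=c-s_j$, so every $x\in\mathcal K$ contains all of $m$ on $H_j$. There is no overlap below dose $j$. Hence

$$e=\sum_{d\le j}N^d+q,\qquad q\ge0,\quad |q|=s_j.$$

This settles the case $s_j=0$. If $s_j>0$, then $x(H_\ell^c)=0$ implies $q\le Q$. So $q$ is unique when $Q$ is concentrated at one state.

Suppose it is not, and choose $A$ with $0<Q(A)<|Q|$. By (A.3), $|Q|=s_j+P_0(D<\ell)>s_j$. Among measures $q\le Q$ of mass $s_j$, the value $q(A)$ therefore ranges over the nondegenerate interval

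$$\big[(s_j-Q(A^c))^+,\ \min\{s_j,Q(A)\}\big].$$

For any such $q$, let $x_q$ equal $m$ on $H_j$, plus $q$ split between the two copies in proportion to $m$ on $H_\ell\setminus H_j$. Then $x_q\le m$, its mass is $c$, and it satisfies the constraints of $\mathcal K$ for $d\le j$ and for $d\ge\ell$.

Let $x^*$ take mass $c$ from $m$ by exhausting $H_1,H_2,\dots$ in order. By (A.3),

$$x^*(H_d^c)=\big(s_d-P_0(D<d)\big)^+.$$

Thus $x^*\in\mathcal K$, and its constraints are strict for $j<d<\ell$. For some $\varepsilon>0$ that does not depend on $q$, every $(1-\varepsilon)x^*+\varepsilon x_q$ lies in $\mathcal K$. Different choices of $q$ give different measures $e$. ∎

### A.5 Proof of Proposition 5

At step $k$, the units with $D(k-1)\ge r$ give an admissible coupling for the problem in (i). The units with $D(k)<r$ give an admissible coupling for the problem in (ii), since reversing both the instrument and the dose order preserves admissibility. Lemma 1 proves necessity.

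For sufficiency, choose one element from each of the $2K$ sets. For each $k$, Lemma 1 supplies a coupling on each side of the threshold that respects its cap. Add $e_k^-\otimes e_k^+/c_k$. The sum is an admissible coupling of the full laws of $(D,Y)$ given $Z=k-1$ and $Z=k$.

Let $S(0),\dots,S(K)$ be a Markov chain with these laws for consecutive pairs. Along almost every path the dose is nondecreasing, and the outcome changes only when the dose rises. Each dose on a path therefore has a single outcome, which defines $Y(d)$. Complete the other potential outcomes arbitrarily and draw $Z$ independently. This population reproduces the data and all the chosen measures.

The derivation of (4) uses only that $P_0$ and $P_1$ are finite measures and that $\mathcal E_\eta$ is nonempty, so it applies to each set. ∎

### A.6 Proof of Proposition 6

The necessity part of Lemma 1 and the identities (A.1)–(A.4) do not use finiteness of the dose set. The identified set is therefore contained in $\mathcal E_\eta$. It is convex because populations can be mixed.

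*Step 1: the maximum over $\mathcal E_\eta$.* Fix $\lambda$, and define $h$ as in Section A.2. For a finite set $F$ of positive doses, apply Lemma 2 to the sets $H_d$ with $d\in F$, followed by $H_\infty=\Omega$. This gives $x\le m$ of mass $c$ that meets the constraints indexed by $F$ and has $x(h>t)\ge R_\lambda(t)$ for all $t$.

As $F$ varies, the sets of such $x$ are weak-star compact and have the finite intersection property. A common element lies in $\mathcal K$. Every element of $\mathcal K$ has $x(h>t)\le R_\lambda(t)$, so (A.5) holds. The minimax argument is unchanged, and the maximum over $\mathcal E_\eta$ is $M_\eta(g)$.

*Step 2: creating slack.* If $\eta>|L|$, choose $\theta\in(0,1]$ with $\theta|O|\le\eta-|L|$. Otherwise set $\theta=0$. Put $\nu=L+\theta O$. Let $x^*$ be the part of $(N,\theta O)$ with mass $c$ and the lowest doses, using the first copy first at a tied dose. By (A.2),

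$$x^*(H_d^c)=\big(s_d-\nu(D<d)\big)^+.$$

The sum $e^*$ of its two components therefore lies in $\mathcal E_\eta$.

Fix $e\in\mathcal E_\eta$ and $\varepsilon\in(0,1)$, and let $e'=(1-\varepsilon)e+\varepsilon e^*$. The slack (A.1) is concave in $e$, so

$$\sigma_{e'}(d)\ge\varepsilon\min\{s_d,\ \nu(D<d)\}.\tag{A.6}$$

It suffices to show that $e'$ is in the identified set, since we can then let $\varepsilon\to0$.

*Step 3: doses rise strictly.* Form $u$ and $v$ from $e'$ as in Lemma 1. Then $u=L+(e'-N)^+\le L+e'$. Also $u\ll\nu$, because $(e'-N)^+\le O$ and, when $\theta=0$, (2c) forces $(e'-N)^+=0$.

Let $F_u,F_v$ be the distribution functions of the dose under $u$ and $v$, and let $A(w),B(w)$ be their quantile functions on $(0,|u|)$. We must show that $B>A$ almost everywhere. If $B(w)\le A(w)=d$, then

$$w\le F_v(d)=F_u(d-)-\sigma_{e'}(d)\le w-\sigma_{e'}(d).$$

Hence $\sigma_{e'}(d)=0$ and $w=F_u(d-)$. Let $\Lambda$ be the countable set of doses with positive mass under $P_0+P_1$. Doses in $\Lambda$ account for only countably many such $w$. By (A.6), it remains to show that $u$ gives no mass to

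$$T_1=\{d\notin\Lambda:\nu(D<d)=0\}\qquad\text{or}\qquad T_2=\{d\notin\Lambda:s_d=0\}.$$

The doses with $\nu(D<d)=0$ form an initial interval, on which $\nu$ can charge only the endpoint. Thus $\nu(D\in T_1)=0$, and so $u(D\in T_1)=0$.

For $d\in T_2$, (2b) gives $e'(D>d)=0$. The same reasoning, applied to a terminal interval, gives $e'(D\in T_2)=0$. Now consider the population that generated the data. For $d\in T_2$,

$$\Pr(D(0)\le d<D(1))=W(D>d)=s_d=0.$$

Choose a countable $T_0\subseteq T_2$ that is dense in $T_2$ and contains all points of $T_2$ that are isolated from the right. If $D(0)\in T_2$ and $D(1)>D(0)$, then $D(0)\le d<D(1)$ for some $d\in T_0$. This event has probability zero. By the necessity part of Lemma 1, $L$ is dominated by the sub-distribution of $S(0)$ among incumbents who move. Hence $L(D\in T_2)=0$, and so $u(D\in T_2)=0$.

The coupling in Lemma 1 is therefore admissible for $e'$. The construction in Section A.1 then gives a population that generates $e'$. ∎

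### A.7 Proof of Proposition 7

**Proof of part (i).** Assumption 3 implies Assumption 1 directly. Among incumbents both potential doses are nondecreasing in $U^{Int}$, so there is no overtaking. If $q_0=q_1$, EMCO holds.

Conversely, suppose the incumbents' pairs form a chain in $\{(i,k):1\le i\le k\le\bar D\}$. Add $(1,1)$ and $(\bar D,\bar D)$, and join successive pairs by unit steps, raising the second coordinate first. Every positive dose is now the second coordinate of some element of the chain. Under EMCO, use the diagonal as the chain instead.

Assign each unit a position in the chain. An incumbent receives the position of her own pair. An entrant receives the first position whose second coordinate is $D(1)$. A never-taker receives the first position.

Let $U^{Int}$ be the population rank of this position, with ties broken by an independent uniform variable. Let $(q_0(w),q_1(w))$ be the element of the chain at rank $w$. Let $U^{Ext}$ be the similarly randomized rank of $1(D(0)>0)+1(D(1)>0)$, and set $\pi(z)=\Pr(D(z)=0)$. These choices satisfy Assumption 3, and under EMCO they give $q_0=q_1$.

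**Proof of part (ii).** Let $e$ be the second marginal of $\Gamma$, and put $f=P_1-e$. By Lemma 1, $P_0$ and $f$ have an admissible coupling. The quantile coupling $(A,B)$ of their dose marginals therefore has $A\le B$, and its support is a chain. It gives the event $\{A=B=d\}$ mass

$$\kappa_d=\big(f(D\le d)-P_0(D<d)\big)^+.$$

This is the smallest possible mass of units who stay at $d$, a quantity that also appears in Kwon and Roth (2026). Indeed, in the admissible coupling, a unit who ends at a dose at most $d$ either starts below $d$ or stays at $d$. Units who stay keep their state, so $\kappa_d\le|(P_0\wedge f)^d|$.

Choose $\rho^d\le(P_0\wedge f)^d$ with mass $\kappa_d$, and give incumbents the doses $(A,B)$. If $A=B=d$, draw $Y(d)$ from the normalization of $\rho^d$. If $A=i<k=B$, draw $Y(i)$ and $Y(k)$ from the normalizations of $P_0^i-\rho^i$ and $f^k-\rho^k$.

This is an admissible coupling of $P_0$ with $f$ that has no overtaking. Using it in the construction of Section A.1 reproduces the data and $\Gamma$. Part (i) completes the proof. ∎
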